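# A Short Proof of the Guarantees for Statistical Model Checking of PCTL by Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Roohi, West, Viswanathan and Dullerud proposed an upper-confidence-bound (UCB) algorithm that checks bounded-time PCTL specifications on a Markov decision process by sampling. Their main theorem asserts almost sure termination and an explicit error bound. We show that the theorem is false as printed, and that no confidence radius depending only on a state-action pair's own sample count can save it. We then change the radius by a logarithmic factor and prove both assertions, with the original hypotheses, sampling rule, stopping rule and error bound. Both follow from one estimate, on the expected number of iterations in which a confidence interval fails. The same estimate handles unbounded time, with a smaller error bound than the one originally claimed.

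## I. Introduction

Probabilistic Computation Tree Logic (PCTL) expresses requirements such as "some policy reaches the goal safely with probability above $p$" [2]. When the transition probabilities of a Markov decision process (MDP) are unknown, such requirements must be decided from samples. Wang et al. [1] do this by maintaining upper and lower bounds on the Q-function. They sample the actions with the largest upper bounds, and stop when $p$ leaves the resulting interval. Their main theorem [1, Theorem 2] says that, for a time horizon $T$, this procedure stops almost surely and errs with probability at most $N|A|\sum_{h\le T}\delta_h$. Here $N$ counts the nontrivial states, $A$ is the set of actions, and the $\delta_h$ are parameters.

The argument in [1] applies a fixed-sample confidence bound after conditioning on the stopping time. This step is invalid, and the printed statement is false (Section IV). Kueffner et al. [3] have described the same defect in other statistical model checkers.

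The closest sound results concern different algorithms. Ashok et al. [4] estimate each transition probability and spread the error budget over repeated tests. Kueffner et al. [3] build confidence sets for the transition distributions and solve the resulting robust MDP. Their termination proof uses convergence of these sets, continuity of the value in the transition probabilities, and the assumption that every state-action pair is sampled infinitely often. The UCB rule does not guarantee that assumption. We know of no earlier correct proof for the algorithm of [1].

In this note, we make one change to that algorithm. Inside the confidence radius, $\delta_h$ becomes $\delta_h/(2t^3)$, where $t$ is the total number of samples so far. We then prove the full conclusion of [1, Theorem 2]. Let $Z$ count the iterations in which a confidence interval fails. Hoeffding's inequality bounds $\mathbb E Z$ by the claimed error. This gives correctness because $\mathbb P(Z\ge1)\le\mathbb EZ$. It gives termination because $Z$ is finite, while a counting argument shows that few iterations have wide intervals. No confidence sets for distributions, robust MDPs, continuity argument or fairness assumption are needed. We never have to show that any estimate converges.

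The ingredients come from earlier work.

- Upper and lower Q-estimates appear in [5]. Applying concentration only to the true value function, and bounding the width along the optimistic action, are standard in optimistic reinforcement learning [6], [7].
- A radius involving total time is used in UCB1 [8].
- Our termination argument adapts the analysis of the LUCB bandit algorithm [9], where a round that does not stop has either a failed bound or an under-sampled arm.
- For unbounded time we use the end-component reduction of [10], [11], and prove the facts we need about it.

Section II fixes notation. Section III proves the bounded-time theorem and then extends it to unbounded time. Section IV gives the counterexamples, which the proofs do not use, and Section V concludes.

## II. Preliminaries and Problem Formulation

Write $[n]=\{1,\dots,n\}$. We use Hoeffding's inequality [12]: the mean of $n$ independent, identically distributed $[0,1]$-valued variables differs from its expectation by more than $r$ with probability at most $2e^{-2nr^2}$.

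### A. Markov Decision Process

An MDP has a finite state set $S$, a finite action set $A$, and a nonempty set $A(s)\subseteq A$ of allowed actions at each state. Each $a\in A(s)$ has a successor distribution $\mathbf T(s,a,\cdot)$. States are labeled by atomic propositions, and a policy chooses actions based on the states visited so far. For $x=(s,a)$ and $f:S\to\mathbb R$, put
$$\mathbf T_xf=\sum_{s'\in S}\mathbf T(s,a,s')f(s').$$

As in [1], the algorithm does not know $\mathbf T$, but can draw independent samples from any $\mathbf T(s,a,\cdot)$. The setting of [1] also provides the topology, that is, which transitions have positive probability. We need this only for unbounded time.

### B. Probabilistic Computation Tree Logic

Let $\mathsf a_1,\mathsf a_2$ be atomic propositions, and let $T$ be a positive integer or $\infty$. A path satisfies $\mathsf a_1\mathbf U_T\mathsf a_2$ ("until") if $\mathsf a_2$ holds at some finite time $i\le T$ and $\mathsf a_1$ holds at all earlier times. It satisfies $\mathsf a_1\mathbf R_T\mathsf a_2$ ("release") if it violates $\neg\mathsf a_1\mathbf U_T\neg\mathsf a_2$.

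The *value* of such a formula $\psi$ at a state is the supremum, over policies, of the probability that a path from that state satisfies $\psi$. The problem is to decide whether $s_0\models\mathbf P^{\max}_{>p}(\psi)$, that is, whether the value at $s_0$ exceeds $p$.

## III. Non-Nested PCTL Specifications

We work under the hypothesis of [1].

**Assumption 1.** The value at $s_0$ is not equal to $p$.

Under this assumption, deciding $>p$ also decides $\ge p$, $<p$ and $\le p$.

The labels force the value to be $0$ on a set $S_0$ and $1$ on a set $S_1$. Let $D=S\setminus(S_0\cup S_1)$ and $N=|D|$, and let $V_h$ denote the value for horizon $h$.

| Formula | $S_0$ | $S_1$ | $V_0$ on $D$ |
|---|---|---|---|
| until | $\neg\mathsf a_1\wedge\neg\mathsf a_2$ | $\mathsf a_2$ | $0$ |
| release | $\neg\mathsf a_2$ | $\mathsf a_1\wedge\mathsf a_2$ | $1$ |

For release, [1] places the end components labeled $\mathsf a_2$ in $S_1$. They have value $1$ at every horizon, so they may be added here too without affecting the proof.

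We assume $s_0\in D$, since otherwise the answer is known. All value functions and bounds below are fixed at $0$ on $S_0$ and at $1$ on $S_1$. A *pair* is an element of $X(s)=\{s\}\times A(s)$ for some $s\in D$, so there are at most $N|A|$ pairs. Conditioning on the first step gives the Bellman equation
$$V_h(s)=\max_{x\in X(s)}\mathbf T_xV_{h-1},\qquad s\in D.\tag{1}$$

### A. Single Time Horizon

For $T=1$, the task is to estimate the numbers $\mathbf T_xV_0$. We treat an arbitrary fixed function in place of $V_0$, since longer horizons need nothing more.

Sampling proceeds in iterations, each drawing at least one sample. At any moment, let $t$ be the total number of samples, $n_x$ the number drawn at the pair $x$, and $\hat{\mathbf T}_x$ the empirical distribution of the latter. For $\delta\in(0,1)$, define the radius
$$r_\delta(x)=\sqrt{\frac{\ln(4t^3/\delta)}{2n_x}}.\tag{2}$$
When $n_x=0$, the radius is $\infty$ and $\hat{\mathbf T}_x$ is uniform. The radius in [1] has $2$ in place of $4t^3$.

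Say that an iteration *misses* $(f,\delta)$ if, at its end, $|\hat{\mathbf T}_xf-\mathbf T_xf|>r_\delta(x)$ for some pair $x$.

**Lemma 1.** *Fix $f:S\to[0,1]$ and $\delta\in(0,1)$. Under any sampling rule, the expected number of iterations that miss $(f,\delta)$ is at most $N|A|\delta$.*

*Proof.* Draw in advance an infinite list of independent successors for each pair, and let the algorithm read each list in order. Fix a pair $x$ and integers $1\le n\le t$. By Hoeffding's inequality, the mean of $f$ over the first $n$ entries for $x$ differs from $\mathbf T_xf$ by more than $\sqrt{\ln(4t^3/\delta)/(2n)}$ with probability at most $\delta/(2t^3)$.

Each miss exhibits a triple $(x,n,t)$ with such a deviation, and different iterations have different $t$. The expected number of misses is therefore at most
$$N|A|\sum_{t\ge1}t\cdot\frac{\delta}{2t^3}\le N|A|\delta.\qquad\blacksquare$$

### B. Finite Time Horizon

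Fix $\delta_1,\dots,\delta_T\in(0,1)$. From the current samples, set $\underline V_0=\overline V_0=V_0$ and compute, for $h\in[T]$ and $s\in D$,
$$\begin{aligned}
\underline Q_h(x)&=\max\{0,\ \hat{\mathbf T}_x\underline V_{h-1}-r_{\delta_h}(x)\},&\underline V_h(s)&=\max_{x\in X(s)}\underline Q_h(x),\\
\overline Q_h(x)&=\min\{1,\ \hat{\mathbf T}_x\overline V_{h-1}+r_{\delta_h}(x)\},&\overline V_h(s)&=\max_{x\in X(s)}\overline Q_h(x).
\end{aligned}\tag{3}$$
Let $\pi_h(s)\in X(s)$ maximize $\overline Q_h$, with ties broken arbitrarily.

Apart from the radius, these are equations (12)–(14) of [1] with misprints corrected. The upper bound there has $\max$ and $\underline V$ for $\min$ and $\overline V$, and the index of $\delta$ is shifted.

**Algorithm 1** (bounded until or release). Compute (3) and the $\pi_h$ with no samples. Then repeat:

1. Sample the pair $\pi_h(s)$ once for each $h\in[T]$ and $s\in D$.
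2. Recompute (3) and the $\pi_h$.
3. Return *true* if $\underline V_T(s_0)>p$, and *false* if $\overline V_T(s_0)<p$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops almost surely, and the probability of a wrong answer is at most $N|A|\sum_{h\in[T]}\delta_h$.*

*Proof.* For the analysis, let the loop continue forever, even after an answer is returned. Call an iteration *bad* if it misses $(V_{h-1},\delta_h)$ for some $h\in[T]$, and *good* otherwise. The functions $V_{h-1}$ are not random, so by Lemma 1 the number $Z$ of bad iterations satisfies
$$\mathbb EZ\le N|A|\sum_{h\in[T]}\delta_h.$$

*Correctness.* In a good iteration,
$$\underline V_h\le V_h\le\overline V_h\qquad(0\le h\le T).\tag{4}$$
This is clear for $h=0$. If it holds for $h-1$, then every pair $x$ satisfies, with $r=r_{\delta_h}(x)$,
$$\hat{\mathbf T}_x\underline V_{h-1}-r\le\hat{\mathbf T}_xV_{h-1}-r\le\mathbf T_xV_{h-1}\le\hat{\mathbf T}_xV_{h-1}+r\le\hat{\mathbf T}_x\overline V_{h-1}+r.$$
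The middle term lies in $[0,1]$, hence between $\underline Q_h(x)$ and $\overline Q_h(x)$. Maximizing over $x\in X(s)$ gives (4) for $h$. Thus only a bad iteration can return a wrong answer, and the error probability is at most $\mathbb P(Z\ge1)\le\mathbb EZ$.

*Termination.* Let $\varepsilon=|V_T(s_0)-p|>0$ and $w_h=\max_{s}(\overline V_h(s)-\underline V_h(s))$. Call an iteration *wide* if $w_T\ge\varepsilon$. For $x=\pi_h(s)$, (3) gives
$$\overline V_h(s)-\underline V_h(s)\le\overline Q_h(x)-\underline Q_h(x)\le w_{h-1}+2r_{\delta_h}(x).$$
Since $w_0=0$, a wide iteration selects some $x=\pi_h(s)$ with $r_{\delta_h}(x)\ge\varepsilon/(2T)$, that is, with
$$n_x\le2T^2\varepsilon^{-2}\ln(4t^3/\delta_h).\tag{5}$$
This pair is sampled in the next iteration, so each combination $(x,n_x)$ arises in this way at most once. During the first $k$ iterations $t\le NTk$, so by (5) only $O(\ln k)$ of them are wide.

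Hence infinitely many iterations are not wide. As $Z<\infty$ almost surely, almost surely one of them is good. Its interval $[\underline V_T(s_0),\overline V_T(s_0)]$ contains $V_T(s_0)$ and has length less than $\varepsilon$. The interval therefore excludes $p$, and the algorithm has stopped by then. $\blacksquare$

**Remark 1.** For $T=1$, only the pairs at $s_0$ need to be sampled. The same proof then gives the error bound $|A|\delta_1$ of [1, Theorem 1]. Bounded $\mathbf P^{\min}$ specifications reduce to Theorem 1 by negating the path formula.

**Remark 2.** The number $\tau$ of iterations even has finite mean. Every iteration before the last is bad or wide, so $\tau\le Z+O(1+\ln\tau)$ with a deterministic implied constant. Hence $\tau\le2Z+O(1)$.

### C. Infinite Time Horizon

Now let $V$ be the value of $\mathsf a_1\mathbf U_\infty\mathsf a_2$. Exchanging the suprema over policies and horizons shows that $V_h$ increases to $V$. Taking limits in (1),
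$$V(s)=\max_{x\in X(s)}\mathbf T_xV,\qquad s\in D.\tag{6}$$
A finite horizon can therefore certify $V(s_0)>p$. Following [1], we run a second computation to certify the opposite answer. It must account for policies that remain in $D$ forever, which the construction in [1] does incorrectly (Section IV).

Call $C\subseteq D$ *communicating* if each of its states can reach every other using only pairs whose successors all lie in $C$. Singletons are communicating, and so is the union of two intersecting communicating sets. The maximal communicating sets thus partition $D$. We call them *blocks*. They are the maximal end components within $D$ together with the remaining singletons, and they depend only on the topology.

A pair at a state of a block is *internal* if all its successors lie in that block, and an *exit* otherwise. A block without exits has value $0$ at every horizon, so we move it to $S_0$. This does not affect the other blocks or increase $N$, and if $s_0$ is moved the answer is known.

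Let $E(s)$ be the set of all exits of the block containing $s$. For $s\in D$, define
$$U_0(s)=1,\qquad U_h(s)=\max_{x\in E(s)}\mathbf T_xU_{h-1}.\tag{7}$$

**Lemma 2.** *(a) $V(s)\le\max_{x\in E(s)}\mathbf T_xV$ for $s\in D$. (b) The $U_h$ decrease to a limit $U\le V$.*

*Proof.* (a) Let $c$ be the right side. We show by induction that $V_h\le c$ on the block of $s$, where $V_0=0$. An internal pair has $\mathbf T_xV_{h-1}\le c$ by the induction hypothesis. An exit has $\mathbf T_xV_{h-1}\le\mathbf T_xV\le c$. Now use (1) and let $h\to\infty$.

(b) Since $U_1\le U_0$ and (7) is monotone, the sequence decreases. Its limit satisfies $U(s)=\max_{x\in E(s)}\mathbf T_xU$ and is constant on blocks. Keep all internal pairs and one maximizing exit per block. A kept pair $x$ at a state $s$ has $U(s)=\mathbf T_xU$, so by (6),
$$(U-V)(s)\le\mathbf T_x(U-V).$$

Suppose $U-V$ has a positive maximum. The states attaining it lie in $D$ and, by this inequality, form a set closed under kept pairs. Take a minimal nonempty closed subset $B$. By minimality, each state of $B$ reaches all of $B$ through kept pairs. So $B$ is communicating and lies in one block. Being closed under internal pairs, $B$ is that whole block. But the block's kept exit leaves it, a contradiction. $\blacksquare$

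Take all $\delta_h$ equal to one number $\delta$. Define $\underline U_h,\overline U_h,\pi'_h$ exactly as $\underline V_h,\overline V_h,\pi_h$, from the same samples, but with $U_0$ and $E(s)$ in place of $V_0$ and $X(s)$. Choose nondecreasing horizons $1\le H_k\le k$ tending to infinity. They may depend on the samples, and $H_k=k$ will do.

**Algorithm 2** (unbounded until). In iteration $k=1,2,\dots$:

1. Sample $\pi_h(s)$ and $\pi'_h(s)$ for each $h\in[H_k]$ and $s\in D$.
2. Recompute the bounds and the selected pairs.
3. Return *true* if $\underline V_h(s_0)>p$ for some $h\in[H_k]$. Otherwise, return *false* if $\overline U_h(s_0)<p$ for some $h\in[H_k]$.

**Theorem 2.** *Under Assumption 1, Algorithm 2 stops almost surely, and the probability of a wrong answer is at most $N|A|\delta$.*

*Proof.* In an iteration that does not miss $(V,\delta)$, we have $\underline V_h\le V\le\overline U_h$ for every $h$. This is clear for $h=0$, and the case $h-1$ gives
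$$\hat{\mathbf T}_x\underline V_{h-1}-r_\delta(x)\le\mathbf T_xV\le\hat{\mathbf T}_x\overline U_{h-1}+r_\delta(x).$$
Truncate as in (3). Then maximize the left inequality over $X(s)$ using (6), and the right one over $E(s)$ using Lemma 2(a). This gives the case $h$. A wrong answer thus requires a miss of $(V,\delta)$, and Lemma 1 gives the error bound.

For termination, if $V(s_0)>p$, fix $T$ with $V_T(s_0)>p$. If $V(s_0)<p$, use Lemma 2(b) to fix $T$ with $U_T(s_0)<p$. Apply the proof of Theorem 1 to recursion (1) or (7), respectively, over the iterations with $H_k\ge T$. That proof does not depend on the particular sets $X(s)$ or initial function. It requires only that selected pairs are sampled in the next iteration and that $\ln t=O(\ln k)$, and here $t\le2Nk^2$.

So almost surely some such iteration has a level-$T$ interval that excludes $p$ and contains $V_T(s_0)$, respectively $U_T(s_0)$. Then $\underline V_T(s_0)>p$, respectively $\overline U_T(s_0)<p$. $\blacksquare$

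**Remark 3.** The error claimed in [1, Theorem 3] is $|A|\max\{N_1,N_2\}\sum_h\delta_h$, where $N_1\ge N$ and the sum runs up to the final horizon. With $\delta=\delta_1$, Theorem 2 needs only the first term of that sum.

**Remark 4.** Two horizon rules are suggested in [1]: increase the horizon every $K$ iterations, or increase it when the upper and lower bounds recommend the same actions. Theorem 2 covers the first. It covers the second if an increase is also forced every $K$ iterations. We make no claim about the second rule alone.

## IV. Counterexamples

We first show that the radius of [1] must be changed, and that a change based on $n_x$ alone is not enough. Take $T=1$ and $p=1/2$. Run Algorithm 1 with radius $\rho(n_x)$, where $\rho$ is any nonnegative function with $\rho(0)=\infty$. Let $\hat q_n$ be the fraction of heads in $n$ tosses of a fair coin, and put
$$\theta=\mathbb P\big(|\hat q_n-\tfrac12|\le\rho(n)\text{ for all }n\ge1\big).$$

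**Proposition 1.** *The following hold on MDPs that satisfy Assumption 1 and have $N=1$.*

*(a) If $\theta=0$, the error probability can be arbitrarily close to $1/2$, with $|A|=1$.*

*(b) If $\theta>0$, the algorithm can run forever with positive probability, with $|A|=2$.*

*Proof.* Let each action at $s_0$ lead either to a goal in $S_1$ (success) or to a sink in $S_0$.

(a) Use one action, with success probability $q$. For $q=1/2$ the algorithm stops almost surely, and by symmetry it returns *true* with probability $1/2$. Given $\eta>0$, choose $K$ so that it returns *true* within $K$ iterations with probability above $1/2-\eta$. This probability is a polynomial in $q$. It therefore stays above $1/2-\eta$ for some $q<1/2$, where *true* is the wrong answer.

(b) Use actions $a$ and $b$, with success probabilities $1/2$ and $3/4$. If $\rho\ge1/2$ everywhere, no interval ever excludes $1/2$. Otherwise, fix $m$ with $\rho(m)<1/2$. With probability $\theta4^{-m}$, the interval of $a$ contains $1/2$ at every sample count, and the first $m$ entries in the list of $b$ are failures.

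On this event $b$ is sampled at most $m$ times, because after $m$ samples its upper bound stays below that of $a$. Its lower bound thus remains $0$, and $\underline V_1(s_0)\le1/2\le\overline V_1(s_0)$ forever. $\blacksquare$

By the law of the iterated logarithm [13], $\limsup_n\sqrt n\,|\hat q_n-\frac12|=\infty$ almost surely. So the radius $\rho(n)=\sqrt{\ln(2/\delta)/(2n)}$ of [1] has $\theta=0$, and part (a) refutes Theorems 1 and 2 of [1] for every $\delta<1/2$. Part (a) is the classical optional-stopping effect, and a related MDP example appears in [3]. Part (b) is a threshold analogue of the non-termination found in [14] for best-arm identification.

Theorem 3 of [1] fails for a separate reason. Let $s_0$ be labeled only by $\mathsf a_1$, and give it two actions: a self-loop, and a sure transition to a state labeled $\mathsf a_2$. Then $V(s_0)=1$, so the specification holds for $p=1/2$. However, $\{s_0\}$ is an end component labeled $\neg\mathsf a_2$. When checking the negation $\mathbf P^{\min}_{>1/2}(\neg\mathsf a_1\mathbf R_\infty\neg\mathsf a_2)$, Algorithm 3 of [1] therefore puts $s_0$ in $S_1$, assigns it the lower bound $1$, and accepts the negation at once. Maximizing over exits in (7) avoids this.

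## V. Conclusion

The guarantees of [1] do not hold for the algorithms as printed. With the radius (2), the bounded-time theorem holds with its original hypotheses and error bound. Its proof consists of one application of Hoeffding's inequality, an induction on the horizon, and a count of wide iterations. Once end components are treated correctly, the same argument gives an unbounded-time guarantee whose error does not grow with the horizon.
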